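# The bulk spectrum of multi-scale random graphs and the limits of signal–noise separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Scale Model is a random graph with infinite-mean node fitness whose connection probability keeps its form under node aggregation. Its adjacency matrix has been described as about $\ln n$ structural modes above a noise of size $\sqrt n$, whose spectrum was left open. Here we determine how far this separation can be improved, for $n$ nodes with independent Pareto($\alpha$) fitness, $0<\alpha<1$, in the sparse scaling $\varepsilon_n=n^{-1/\alpha}$. The norm of the noise, divided by $\sqrt n$, has an explicit random limit, which no signal computed from the fitnesses can lower. For arbitrary signals of rank $k$, with $\ln n\ln\ln n\ll k\ll n^{1/(2-\alpha)}$, the smallest possible noise is asymptotically $n^{1/4}\Lambda(k/\sqrt n)$. The function $\Lambda$ is determined by an integral equation and interpolates between two power laws with explicit constants. For $k\gg\sqrt n$ in this range we also obtain the averaged eigenvector profile in closed form. Finally, in the same range of $k$, aggregating nodes into prescribed blocks of size $b$ asymptotically preserves the modulus of the $k$-th eigenvalue when $b\ll k\ll n/b$. Both ends of this window are optimal in order.

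## Introduction

The spectrum of a random graph is usually studied by splitting the adjacency matrix into a signal of low rank and a noise. The split is informative to the extent that the noise is small. It is therefore natural to ask how small the noise can be made, and at what cost in rank.

We answer this question for the Multi-Scale Model (MSM), which was introduced in network renormalization [1]. Rigorous work on this model and its close relatives has addressed degrees, clustering, renormalization limits and connectivity [2–5]. Its spectrum was studied by Catanzaro, Hazra and Garlaschelli [6]. They derived Gamma-function expressions for the leading eigenvalues and argued that the expected adjacency matrix has effective rank of order $\ln n$. They also estimated the norm of the noise from above by $\sqrt n/2$ and proposed a cavity equation for the bulk. They left open the dependence of the norm on the tail index and the characterization of the bulk spectrum.

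Two bodies of earlier work come close to these questions. For sparse graphs with lighter-tailed weights, large eigenvalues are close to square roots of large degrees [7–9]. For matrices with a bounded variance profile, the spectrum is governed by a Dyson equation [10, 11], which becomes scalar when the profile has rank one [12]. Neither description applies directly here. The hubs of the MSM share much of their neighbourhoods, and we find that the square-root rule fails by a constant factor. The row variances range over powers of $n$, and all but a vanishing fraction of the eigenvalues are exactly zero.

Our approach is to identify, for each size of eigenvalue, the nodes that produce it. Fitter nodes are few and can be removed at a small cost in rank, as in the study of heavy-tailed matrices [13]. The nodes of much lower fitness are numerous, but contribute little in norm once the fitter ones are gone. This gives the eigenvalues over polynomial ranges of the index, and hence a sharp lower bound on the noise. It also shows that the bulk is invariant under node aggregation, down to a threshold of order $\sqrt n$ supernodes. All proofs are in the Supplementary Information (SI).

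## Results

### Model definition and rank coordinates

Fix $0<\alpha<1$. The fitnesses $x_1,\dots,x_n$ are independent, with $\mathbb P(x_i>x)=x^{-\alpha}$ for $x\ge1$. Given the fitnesses, distinct nodes are joined independently with probability
$$p_{ij}=1-e^{-\varepsilon_nx_ix_j},\qquad \varepsilon_n=n^{-1/\alpha}.$$
As in [6], we write the adjacency matrix as $\mathbf A=\mathbf P+\mathbf H$, where $\mathbf P=\mathbb E[\mathbf A\mid\{x_i\}]$. The eigenvalues of $\mathbf A$ are ordered as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with orthonormal eigenvectors $v_1,v_2,\dots$

We describe node $i$ by its *rank coordinate* $r_i=nx_i^{-\alpha}$, which is uniform on $(0,n)$. Then $A_{ij}$ has conditional mean $f(r_ir_j/n)$ and conditional variance $\sigma(r_ir_j/n)$, where
$$f(u)=1-\exp(-u^{-1/\alpha}),\qquad \sigma(u)=f(u)\,(1-f(u)).$$
The following quantities appear throughout:
$$\tau=\int_0^\infty\sigma(u)\,du=(2^\alpha-1)\Gamma(1-\alpha),\qquad N=n^{1/(2-\alpha)},$$
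$$\beta=\frac{\alpha}{2-\alpha},\qquad c_\gamma=\int_0^\infty\frac{du}{1+u^{1/\gamma}}=\frac{\pi\gamma}{\sin\pi\gamma},\qquad D=\frac{c_\alpha^{1+\beta}}{c_\beta}.$$
We write $a\ll a'$ if $a/a'\to0$, and $a\sim a'$ if $a/a'\to1$. Limits of random quantities are in probability unless stated otherwise. The index $k$ and the block size $b$ are deterministic and may depend on $n$.

### Norm of the noise matrix

We begin with signals that depend only on the fitnesses. Let
$$V(r)=\frac1r\int_0^r\sigma(u)\,du,\qquad C_\alpha=\max_{r>0}\sqrt{V(r)}<\frac12 .$$

**Theorem 1.** *The ratio $\|\mathbf H\|/\sqrt n$ converges in distribution to a random variable $\zeta$ with*
$$\mathbb P(\zeta\le s)=\exp\big(-\mathrm{Leb}\{r>0:V(r)>s^2\}\big),\qquad s>0. \tag{1}$$
*If $\mathbf B$ is a real matrix of any rank that is a function of the fitnesses, then $\|\mathbf A-\mathbf B\|\ge\|\mathbf H\|-o_{\mathbb P}(\sqrt n)$.*

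The probability (1) equals one at $s=C_\alpha$ and lies strictly between zero and one for $0<s<C_\alpha$. The constant $1/2$ of [6] can thus be lowered to $C_\alpha$ and no further. With sampled fitnesses, the norm has no deterministic prefactor.

### Integral equation for the bulk

The central scale of the bulk turns out to be $n^{1/4}$. On this scale the spectrum is described by the equation
$$-\frac1{g(u,z)}=z+\int_0^\infty\sigma(uu')\,g(u',z)\,du',\qquad u>0,\quad \Im z>0. \tag{2}$$

**Theorem 2.** *There is a unique measurable family $(\nu_u)_{u>0}$ of symmetric probability measures whose Stieltjes transforms $g(u,z)=\int(\lambda-z)^{-1}\nu_u(d\lambda)$ solve Eq. (2). The infinite measure $\nu=\int_0^\infty\nu_u\,du$ is absolutely continuous and has support $\mathbb R$. Its tail*
$$T(s)=\nu(\{\lambda:|\lambda|>s\})$$
*is a continuous decreasing bijection of $(0,\infty)$. For every $s>0$,*
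$$\#\{l:\lambda_l>sn^{1/4}\}\sim\#\{l:\lambda_l<-sn^{1/4}\}\sim\tfrac12T(s)\sqrt n. \tag{3}$$

In particular, the limiting bulk has neither an edge nor a gap. After the substitution $u=x^{-\alpha}$, the cavity equation proposed in [6] for $\mathbf A/\sqrt n$ is Eq. (2) with $f$ in place of $\sigma$. Theorem 2 confirms its form, with two changes: the kernel is the variance, and the equation describes order $\sqrt n$ eigenvalues of size $n^{1/4}$.

### Bulk eigenvalues and the optimal lower bound

We now allow any signal of a given rank, including one chosen after seeing the graph. Let $\Lambda$ be the inverse function of $T$.

**Theorem 3.** *If $\ln n\ln\ln n\ll k\ll N$, then*
$$\min_{\operatorname{rank}\mathbf B<k}\|\mathbf A-\mathbf B\|=|\lambda_k|\sim n^{1/4}\,\Lambda(k/\sqrt n). \tag{4}$$
*Away from the crossover $k\asymp\sqrt n$, this takes the explicit form*
$$|\lambda_k|\sim\begin{cases}\sqrt{2\tau\,n/k},&\ln n\ln\ln n\ll k\ll\sqrt n,\\[4pt] (DN/k)^{\frac1\alpha-\frac12},&\sqrt n\ll k\ll N.\end{cases} \tag{5}$$
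*The upper limit on $k$ has the optimal order, since $\operatorname{rank}\mathbf A=O_{\mathbb P}(N)$.*

Consequently, no signal of rank $n^{o(1)}$ reduces the exponent $1/2$ of the noise. A noise of order $n^{1/4}$ requires rank of order $\sqrt n$. Deleting $j$ nodes changes $\mathbf A$ by a matrix of rank at most $2j$, so the bound also covers procedures that discard hubs before fitting a signal.

The first line of Eq. (5) can be compared with the square-root rule [7–9]. A node with rank coordinate $j\gg1$ has expected degree $d_j\sim\Gamma(1-\alpha)n/j$, so that rule would give $|\lambda_{2j}|\sim\sqrt{d_j}$. In the range of the first line, the correct value is $\sqrt{(2^\alpha-1)d_j}$.

### Bulk eigenvectors

Beyond the crossover, the distribution of eigenvector weight over the nodes is also explicit. Define
$$\Phi(u)=\frac1{2\pi\beta}\;\frac{\cos(\pi\beta/2)}{\cosh\!\big(\frac1\alpha\ln\frac{c_\alpha u}{c_\beta}\big)-\sin(\pi\beta/2)},\qquad u>0. \tag{6}$$

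**Theorem 4.** *Label the nodes by decreasing fitness, and let $\sqrt n\ll k\ll N$. For all compact intervals $I,J\subset(0,\infty)$,*
$$\frac1k\sum_{l/k\in I}\ \sum_{j/k\in J}\big(v_l^{(j)}\big)^2\longrightarrow\int_I\int_J\frac1\kappa\,\Phi\Big(\frac u\kappa\Big)\,du\,d\kappa .$$
*Moreover, $\int_0^\infty\Phi(u)\,du=1$.*

In this averaged sense, $(v_k^{(j)})^2\approx k^{-1}\Phi(j/k)$. Since $\Phi$ has total mass one, most eigenvectors with index of order $k$ have almost all their weight on nodes whose fitness rank is also of order $k$. These nodes are a vanishing fraction of the graph.

### The spectrum under node aggregation

Let $b$ divide $n$, and fix in advance a partition of the nodes into $n/b$ blocks of size $b$. Join two distinct blocks whenever some edge runs between them. Let $\lambda_k^{(b)}$ be the adjacency eigenvalues of the resulting graph, ordered by modulus, with $\lambda_k^{(b)}=0$ for $k>n/b$.

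**Theorem 5.** *Let $\ln n\ln\ln n\ll k\ll N$. Then*
$$\frac{|\lambda_k^{(b)}|}{|\lambda_k|}\longrightarrow\begin{cases}1,&\text{if } b\ll k\ll n/b,\\ 0,&\text{if } k\ll b\ \text{ or }\ k>n/b.\end{cases}$$

No rescaling of the eigenvalues is involved. As the blocks grow, the preserved window closes from both sides onto $k\asymp\sqrt n$. The eigenvalues with such indices survive whenever the number of supernodes is much larger than $\sqrt n$. When it is much smaller than $\sqrt n$, the ratio tends to zero for every $k$ covered by the theorem.

## Discussion

The separation of signal and noise proposed in [6] is close to the best possible. Among signals computed from the fitnesses, $\mathbf P$ is asymptotically optimal, and the constant in the noise bound can be improved exactly to $C_\alpha$. Among arbitrary signals, a polynomial reduction of the noise needs polynomial rank, at the rate given by Eq. (4).

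The bulk nevertheless carries information about the model. The exponent $1/2$ in the first line of Eq. (5) does not depend on $\alpha$, while the exponent in the second line determines it. The bulk also inherits the aggregation invariance for which the MSM was designed, within the window of Theorem 5.

Our eigenvalue asymptotics do not cover the first $O(\ln n\ln\ln n)$ indices, which include the outliers of [6], or indices comparable to $N$. Theorem 4 concerns averages over many eigenvectors. A statement about individual eigenvectors would require finer control of the resolvent.

## Methods

### Conventions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C>0$ may change from line to line, but never depend on $n$, $b$ or the cutoff $\ell$ used below. Submatrices are padded with zeros when compared with the full matrix. The equality in Eq. (4) is the Eckart–Young–Mirsky theorem.

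### Results used from the literature

Besides standard linear algebra and probability, we use two results.

**(M1)** [14, Corollary 3.12 and Remark 3.13]. Let $\mathbf M$ be symmetric of size at most $n$, with independent centred entries on and above the diagonal, and $|M_{ij}|\le1$. Then
$$\mathbb E\|\mathbf M\|\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EM_{ij}^2\big)^{1/2}+\sqrt{\ln n}\Big).$$

**(M2)** [10, Theorem 2.1]. Let $S$ be a bounded, symmetric, non-negative kernel on a compact interval $W$. The equation
$$-\frac1{g_W(u,z)}=z+\int_WS(u,u')\,g_W(u',z)\,du',\qquad \Im z>0,$$
has a unique bounded solution with positive imaginary part. Each $g_W(u,\cdot)$ is the Stieltjes transform of a symmetric probability measure.

---

# Supplementary Information

We treat the original and the aggregated graph together. Indices run over the $m=n/b$ blocks, $X_i$ is the total fitness of block $i$, and $r_i=nX_i^{-\alpha}\in(0,n]$. The $r_i$ are independent and identically distributed. Given the fitnesses, distinct blocks are joined independently with probability
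$$1-e^{-\varepsilon_nX_iX_j}=f(r_ir_j/n).$$
The matrices $\mathbf A,\mathbf P,\mathbf H$ now refer to this graph, and $b=1$ is the original model. We often use $\sigma(u)\le f(u)\le\min(1,u^{-1/\alpha})$. All arguments apply along any subsequence of $n$.

## Preliminary estimates

### Distribution of the rank coordinates

**Lemma 1.** *(a) If $h\ge0$ is non-increasing, then $\mathbb E\sum_ih(r_i)\le C\int_0^\infty h$. If $h\ge0$ is non-increasing in each of two variables, then $\mathbb E\sum_{i\ne j}h(r_i,r_j)\le C\iint h$.*

*(b) If $1\ll K\ll m$, then $K^{-1}\#\{i:r_i\le uK\}\to u$ for every $u>0$.*

*Proof.* For $a>0$,
$$\mathbb P(X_i\ge a)\le b\,\mathbb E\min(x_1/a,1)\le \frac{ba^{-\alpha}}{1-\alpha}.$$
Taking $a=(n/r)^{1/\alpha}$ gives $\mathbb E\#\{i:r_i\le r\}\le r/(1-\alpha)$. Integrating over the level sets of $h$ proves the first claim in (a). By independence, the second follows one variable at a time.

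For (b), take $r=uK$, so that $\rho:=ba^{-\alpha}=r/m\to0$. Considering the largest summand of $X_i$ gives $\mathbb P(X_i\ge a)\ge1-e^{-\rho}$. Conversely, fix $\delta,\eta\in(0,1)$. If $X_i\ge a$, then one summand exceeds $(1-\eta)a$, or two exceed $\delta a$, or those not exceeding $\delta a$ add up to at least $\eta a$. Hence
$$\mathbb P(X_i\ge a)\le(1-\eta)^{-\alpha}\rho+\delta^{-2\alpha}\rho^2+C\delta^{1-\alpha}\rho/\eta .$$
Letting $n\to\infty$, then $\delta\to0$, then $\eta\to0$ shows that $\mathbb P(X_i\ge a)\sim\rho$. The count in (b) is thus binomial with mean asymptotic to $uK\to\infty$. ∎

### Low-rank approximation of the expected matrix

**Lemma 2.** *For every integer $d\ge1$ there are symmetric matrices with $\mathbf P=\mathbf R+\mathbf E+\mathbf Q$ such that $\operatorname{rank}\mathbf R\le Cd\ln n$ with probability tending to one, and*
$$\mathbb E\|\mathbf E\|_F^2\le C\,9^{-d}n\ln n,\qquad\|\mathbf Q\|\le1.$$

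*Proof.* Put $\tilde P_{ij}=1-e^{-\varepsilon_nX_iX_j}$, including for $i=j$, and let $\mathbf Q=\mathbf P-\tilde{\mathbf P}$, which is diagonal. Group the rows according to the dyadic interval $[a,2a)$ containing $X_i$. With probability tending to one all $X_i$ lie in $[1,n^{2/\alpha}]$, so there are $O(\ln n)$ groups.

The disc $|z-3a/2|\le3a/2$ lies in the closed right half-plane. On it, for every $i$ in the group,
$$|1-e^{-\varepsilon_nzX_j}|\le\min(2,3\varepsilon_naX_j)\le C\tilde P_{ij}.$$
Since $|X_i-3a/2|\le a/2$, Cauchy's estimates show that the first $d$ Taylor terms about $3a/2$ approximate $\tilde P_{ij}$ within $C3^{-d}\tilde P_{ij}$. The approximating rows of one group span a space of dimension at most $d$. Let $\mathbf R$ be the symmetric part of the approximating matrix, and $\mathbf E=\tilde{\mathbf P}-\mathbf R$. The bound on $\mathbf E$ follows from Lemma 1(a), which gives
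$$\mathbb E\sum_{i,j}\tilde P_{ij}^2\le n+C\int_0^n\!\!\int_0^nf(rr'/n)\,dr\,dr'\le Cn\ln n.\qquad∎$$

### Transfer of eigenvalue counts

Let $\mathcal N_\pm(\mathbf M,s)$ be the number of eigenvalues of $\pm\mathbf M$ above $s$. If $\mathbf M-\mathbf M'=\mathbf R+\mathbf E+\mathbf Q$, with all matrices symmetric and $\|\mathbf Q\|\le\eta$, then Weyl's inequalities give
$$\mathcal N_\pm(\mathbf M,s+2\eta)\le\mathcal N_\pm(\mathbf M',s)+\operatorname{rank}\mathbf R+\eta^{-2}\|\mathbf E\|_F^2. \tag{S1}$$
The same holds with $\mathbf M$ and $\mathbf M'$ exchanged.

Given $K\to\infty$, we say that matrices $\mathbf M^\ell$, $\ell=2,3,\dots$, *approximate* $\mathbf M$ if $\mathbf M-\mathbf M^\ell=\mathbf R+\mathbf E+\mathbf Q$, where
$$K^{-1}\operatorname{rank}\mathbf R,\qquad K^{-1}\|\mathbf E\|_F^2,\qquad\|\mathbf Q\|$$
tend to zero in probability as $n\to\infty$ and then $\ell\to\infty$.

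Suppose in addition that, for $s>0$ outside a countable set, $K^{-1}\mathcal N_\pm(\mathbf M^\ell,s)\to F_\ell(s)$ and $F_\ell(s)\to F(s)$, with $F$ continuous. Applying Eq. (S1) in both directions and letting $\eta\to0$ last, we obtain
$$K^{-1}\mathcal N_\pm(\mathbf M,s)\to F(s)\qquad\text{for all }s>0. \tag{S2}$$

## Spectrum above the scale $n^{1/4}$

Let $1\le K\ll\sqrt n$ and $t^2=n/K$. For fixed $\ell$, put $U=\{i:r_i\le\ell K\}$, so that $|U|=O_{\mathbb P}(K)$. Every row outside $U$ has total variance at most $\sum_jf(\ell r_j/t^2)$. By Lemma 1(a), this sum has mean at most $Ct^2/\ell$. Using (M1) and Jensen's inequality,
$$\|\mathbf H_{UU}\|_F\le|U|,\qquad \mathbb E\|\mathbf H_{U^cU^c}\|\le C\big(t/\sqrt\ell+\sqrt{\ln n}\big). \tag{S3}$$

For a subset $U'\subseteq U$ determined by the fitnesses, let $\mathbf Z=\mathbf H_{U'U^c}$. The conditional mean of $\mathbf Z\mathbf Z^\top$ is the diagonal matrix $\boldsymbol\Delta$ with entries
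$$\Delta_i=\sum_{j\notin U}\sigma(r_ir_j/n).$$
Each entry in row $i$ of $\mathbf Z\mathbf Z^\top$ is a sum of conditionally independent terms with total variance at most $\Delta_i$. Therefore
$$\mathbb E\big[\|\mathbf Z\mathbf Z^\top-\boldsymbol\Delta\|_F^2\ \big|\ \{r_i\}\big]\le|U'|\sum_{i\in U'}\Delta_i. \tag{S4}$$

### Proof of Theorem 1

Take $b=K=1$ and $U'=U$, and set maxima over the empty set to zero. By Eq. (S4), $\|\mathbf Z\|^2=\max_{i\in U}\Delta_i+O_{\mathbb P}(\sqrt n)$. With Eq. (S3), this gives
$$n^{-1/2}\Big|\,\|\mathbf H\|-\max_{i\in U}\sqrt{\Delta_i}\,\Big|\to0\qquad(n\to\infty,\text{ then }\ell\to\infty). \tag{S5}$$

The variables $r_j/n$ are uniform on $(0,1)$, and the functions $u\mapsto\sigma(ru)$ with $r\le\ell$ are equicontinuous on $[0,1]$. The law of large numbers thus gives $\max_{i\in U}|\Delta_i/n-V(r_i)|\to0$. The points $r_i$ converge in distribution to a Poisson process of unit rate on $[0,\infty)$. Since $V$ is continuous, vanishes at zero and satisfies $V(r)\le\tau/r$, the ratio $\|\mathbf H\|/\sqrt n$ converges in distribution to the maximum of $\sqrt V$ over this process. That maximum has the law (1).

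For the second claim, suppose $U$ is non-empty and let $i\in U$ maximize $\Delta_i$. Let $w$ be a unit vector, determined by the fitnesses, of which $(\mathbf P-\mathbf B)e_i$ is a multiple. Projecting $(\mathbf A-\mathbf B)e_i$ onto $w^\perp$ gives
$$\|\mathbf A-\mathbf B\|^2\ge\|\mathbf He_i\|^2-\langle w,\mathbf He_i\rangle^2 .$$
The first term is at least $\Delta_i-O_{\mathbb P}(\sqrt n)$ by Eq. (S4). The second has conditional mean at most $1/4$. Equation (S5) completes the proof. ∎

### Eigenvalue counts

Assume now that $\max(b,\ln n\ln\ln n)\ll K\ll\sqrt n$, so that $1\ll K\ll t^2\ll m$. We show that
$$K^{-1}\mathcal N_\pm(\mathbf A/t,s)\to\tau/s^2,\qquad s>0. \tag{S6}$$

*Proof.* Put $u_i=r_i/K$ and $U'=\{i:1/\ell\le u_i\le\ell\}$. The matrices
$$\mathbf M^\ell=\frac1t\begin{pmatrix}0&\mathbf Z\\ \mathbf Z^\top&0\end{pmatrix}$$
approximate $\mathbf A/t$. Indeed, $Kt^2=n$, so Lemma 2 with $d=\lceil\ln\ln n\rceil$ disposes of $\mathbf P$. Equation (S3) disposes of the two diagonal blocks of $\mathbf H$. The rows and columns in $U\setminus U'$ contribute expected rank at most $CK/\ell$.

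Next, uniformly for $u\in[1/\ell,\ell]$,
$$t^{-2}\sum_j\sigma(u\,r_j/t^2)\to\int_0^\infty\sigma(ux)\,dx=\frac\tau u .$$
For the terms with $r_j\le Lt^2$, we use equicontinuity and Lemma 1(b) at scale $t^2$. By Lemma 1(a), the supremum over $u$ of the remaining contribution has mean at most $C\int_0^\infty f(\max(x,L)/\ell)\,dx$, which vanishes as $L\to\infty$.

Since $|U|=o_{\mathbb P}(t^2)$, it follows that $\Delta_i/t^2-\tau/u_i\to0$ uniformly on $U'$. Equation (S4) now gives
$$t^{-4}\|\mathbf Z\mathbf Z^\top-\boldsymbol\Delta\|_F^2=O_{\mathbb P}(K^2/t^2)=o_{\mathbb P}(K).$$
The non-zero eigenvalues of $\mathbf M^\ell$ are plus and minus the non-zero singular values of $\mathbf Z/t$. By Eq. (S1) and Lemma 1(b),
$$K^{-1}\mathcal N_\pm(\mathbf M^\ell,s)\to\mathrm{Leb}\{u\in[1/\ell,\ell]:\tau/u>s^2\}.$$
The right-hand side tends to $\tau/s^2$ as $\ell\to\infty$, and Eq. (S2) applies. ∎

## Analysis of the integral equation

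Let $W_\ell=[1/\ell,\ell^2]$. We apply (M2) on $W_\ell$ to the two kernels
$$S(u,u')=\sigma(uu')\qquad\text{and}\qquad S(u,u')=(uu')^{-1/\alpha}.$$
In either case, call the solution $g_\ell$, and let $\mu_\ell$ be the symmetric measure with Stieltjes transform $\int_{W_\ell}g_\ell(u,z)\,du$. For $y>0$, write $g_\ell(u,\mathrm iy)=\mathrm ih_\ell(u)$, and set $h_\ell=0$ outside $W_\ell$. With $(Sh)(u)=\int_0^\infty S(u,u')h(u')\,du'$, we have $h_\ell>0$ and $1/h_\ell=y+Sh_\ell$ on $W_\ell$. Consequently,
$$\int\frac{\lambda^2}{\lambda^2+y^2}\,\mu_\ell(d\lambda)=\int_{W_\ell}(1-yh_\ell)\,du=\int_0^\infty h_\ell\,Sh_\ell\,du. \tag{S7}$$

We will use the following continuity principle. *If for every $y>0$ the left-hand side of Eq. (S7) converges to the corresponding finite integral for an atomless measure $\mu$, then $\mu_\ell(|\lambda|>s)\to\mu(|\lambda|>s)$ for every $s>0$.*

To see this, weight the measures by $\lambda^2/(1+\lambda^2)$ and regard them as finite measures in the variable $x=\lambda^2\in[0,\infty]$. The integrals of $(1+x)/(y^2+x)$ converge. These functions span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone–Weierstrass theorem. The weighted measures therefore converge weakly, and it remains to integrate $\mathbf 1_{x>s^2}(1+1/x)$.

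### Existence and uniqueness

Take $S(u,u')=\sigma(uu')$, so that $(S1)(u)=\tau/u$. Constants in this subsection may depend on $y$.

**Lemma 3.** *Let $0<h^-\le h^+$ be measurable functions on $(0,\infty)$ with*
$$1/h^-\le y+Sh^+,\qquad 1/h^+\ge y+Sh^-.$$
*Then $h^-=h^+$.*

*Proof.* The second inequality gives $h^+\le1/y$. The first then gives $h^-\ge c$ on $[1,\infty)$. For $u\le1$ it follows that
$$(Sh^-)(u)\ge c\int_{1/u}^{2/u}\sigma(uu')\,du'\ge c'/u.$$
Hence $h^+(u)\le C\min(u,1)$. Moreover,
$$\iint\sigma(uu')\min(u,1)\min(u',1)\,du\,du'\le2\tau+\Big(\int_1^\infty u^{-1/\alpha}du\Big)^2<\infty. \tag{S8}$$
The two hypotheses imply
$$y(h^+-h^-)\le h^-Sh^+-h^+Sh^-.$$
By Eq. (S8) and the symmetry of $S$, the right-hand side has integral zero. Thus $h^+=h^-$ almost everywhere. Then $Sh^+=Sh^-$, and the hypotheses give equality everywhere. ∎

On $W_\ell$ we have $(y+\tau/(yu))^{-1}\le h_\ell(u)\le1/y$. By Fatou's lemma and its reverse, $\liminf h_\ell$ and $\limsup h_\ell$ satisfy the hypotheses of Lemma 3. Hence $h_\ell$ converges pointwise to a solution $h$ of $1/h=y+Sh$. Applying the lemma to the minimum and maximum of two positive solutions shows that $h$ is unique.

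The same bounds give $yh(u)\to1$ as $y\to\infty$. By the continuity theorem for Stieltjes transforms, $g_\ell(u,\cdot)$ converges on the upper half-plane to the transform $g(u,\cdot)$ of a symmetric probability measure $\nu_u$. Equation (2) follows by dominated convergence. Uniqueness of $h$ for every $y$ gives uniqueness of the family $(\nu_u)$.

For $1/\ell\le u\le1$, the interval $[1/u,2/u]$ lies in $W_\ell$. The argument of Lemma 3 therefore gives $h_\ell(u)\le C\min(u,1)$ uniformly in $\ell$. By Eq. (S8) and dominated convergence, the quantity (S7) tends to
$$\int_0^\infty h\,Sh\,du=\int_0^\infty(1-yh)\,du=\int\frac{\lambda^2}{\lambda^2+y^2}\,\nu(d\lambda)<\infty. \tag{S9}$$

### Absolute continuity and absence of gaps

Let $J\subset(0,\infty)$ be a compact interval, and let $a_J>0$ be the minimum of $\sigma(uu')$ on $J^2$. For $u\in J$, Eq. (2) gives
$$\Im g(u,z)\le|g(u,z)|\le\Big(a_J\int_J\Im g(u',z)\,du'\Big)^{-1}.$$
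Thus $\int_J\Im g\,du\le(|J|/a_J)^{1/2}$ throughout the upper half-plane, and $\int_J\nu_u\,du$ has a bounded density. Exhausting $(0,\infty)$ by such intervals shows that $\nu$ is absolutely continuous.

Suppose that $\nu$ vanishes on $(\lambda-\eta,\lambda+\eta)$ for some $\lambda,\eta>0$. For almost every $u$, the boundary value $g(u,\lambda)$ is then real, has modulus at most $1/\eta$, and satisfies
$$g(u,\lambda)\,\big(\lambda+\Sigma(u)\big)=-1,\qquad\Sigma(u)=\int_0^\infty\sigma(uu')\,g(u',\lambda)\,du'.$$
The function $\Sigma$ is continuous and tends to zero as $u\to\infty$. Since $|\lambda+\Sigma|\ge\eta$, we have $\lambda+\Sigma>0$ everywhere. It follows in turn that $g(\cdot,\lambda)<0$, that $\Sigma<0$, and that $g(\cdot,\lambda)\le-1/\lambda$ almost everywhere. But then $\Sigma(u)\le-\tau/(\lambda u)$, which contradicts $\lambda+\Sigma(u)>0$ for small $u$.

By symmetry, $\nu$ has support $\mathbb R$. It has infinite mass, no atoms, and finite tails by Eq. (S9). Hence $T$ is a continuous decreasing bijection of $(0,\infty)$. This proves Theorem 2 apart from Eq. (3). The continuity principle also gives
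$$\mu_\ell(|\lambda|>s)\to T(s). \tag{S10}$$

### The kernel of rank one

Now take $S(u,u')=(uu')^{-1/\alpha}$. On $W_\ell$ we have $h_\ell(u)=(y+q_\ell u^{-1/\alpha})^{-1}$, where $q_\ell$ is the positive root of
$$q=\int_{W_\ell}\frac{du}{yu^{1/\alpha}+q}.$$
The right-hand side decreases with $q$ and increases with $\ell$. Thus $q_\ell$ increases to the root $q$ of the equation on $(0,\infty)$, which reads $q^2=c_\alpha(q/y)^\alpha$. This gives
$$q=c_\alpha^{(1+\beta)/2}y^{-\beta},\qquad g_\ell(u,\mathrm iy)\to g_*(u,\mathrm iy):=\frac{\mathrm i}{y+qu^{-1/\alpha}}. \tag{S11}$$

The quantity (S7) equals $q_\ell^2$ and tends to $c_\alpha^{1+\beta}y^{-2\beta}$. For the atomless symmetric measure with tail $Ds^{-2\beta}$, the corresponding integral is
$$\int_0^\infty\frac{d\kappa}{1+y^2(\kappa/D)^{1/\beta}}=Dc_\beta\,y^{-2\beta}.$$
The two values agree by the definition of $D$. For this kernel, therefore,
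$$\mu_\ell(|\lambda|>s)\to Ds^{-2\beta}. \tag{S12}$$

## Spectrum at and below the scale $n^{1/4}$

Let $K\ll\min(m,N)$, with either $K=\sqrt n$ or $K\gg\sqrt n$. Put
$$u_i=r_i/K,\qquad\theta=(n/K^2)^{1/\alpha},\qquad t^2=K\theta=(N/K)^{1/\beta}\to\infty .$$
Then $p_{ij}=1-\exp(-\theta(u_iu_j)^{-1/\alpha})$. Let $\mathbf M^\ell$ be the restriction of $\mathbf H/t$ to the indices with $u_i\in W_\ell$.

### Truncation

The matrices $\mathbf M^\ell$ approximate $\mathbf A/t$, as we check in three steps.

First, deleting the indices with $u_i<1/\ell$ changes $\mathbf A$ by a matrix of expected rank at most $CK/\ell$.

Second, delete the indices with $u_i>\ell^2$. Lemma 1(a), applied to a product of functions of the form $\max(u,a)^{-1/\alpha}$, gives
$$\mathbb E\sum_{u_i\ge a,\ u_j\ge a'}A_{ij}\le C\theta K^2(aa')^{1-1/\alpha}\qquad(a,a'>0). \tag{S13}$$
With $a=1/\ell$ and $a'=\ell^2$, the second deletion changes $\mathbf A/t$ by a matrix of expected squared Frobenius norm at most $CK\ell^{1-1/\alpha}$.

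Third, subtract the restriction of $\mathbf P/t$. This is permitted by Lemma 2 with $d=\lceil\ln n\rceil$, because $\ln^2n\ll K$ and $t\to\infty$.

### Resolvent of the truncated matrix

We use the standard Schur complement argument; see [10, 11] for general results on variance profiles. Fix $\ell$. By Lemma 1(b), $K^{-1}\sum_i\delta_{u_i}$ converges to Lebesgue measure on $W_\ell$. Passing to subsequences, we may assume that this holds almost surely, and condition on the fitnesses.

The entries of $\mathbf M=\mathbf M^\ell$ are bounded by $1/t$. Uniformly in $i\ne j$,
$$K\,\mathbb EM_{ij}^2=p_{ij}(1-p_{ij})/\theta=S(u_i,u_j)+o(1),$$
where $S=\sigma(uu')$ if $K=\sqrt n$, and $S=(uu')^{-1/\alpha}$ if $K\gg\sqrt n$.

Let $\mathbf G=(\mathbf M-\mathrm iy)^{-1}$, and let $\mathbf G^{(i)}$ be the resolvent with index $i$ removed. Then
$$-1/G_{ii}=\mathrm iy+\sum_{j,l\ne i}M_{ij}G^{(i)}_{jl}M_{li}.$$
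Given $\mathbf G^{(i)}$, the sum has mean $\sum_j(\mathbb EM_{ij}^2)G^{(i)}_{jj}$. Its variance is $O(t^{-2}+K^{-2}\|\mathbf G^{(i)}\|_F^2)=o(1)$. Also,
$$\sum_{j\ne i}|G_{jj}-G_{jj}^{(i)}|=\sum_{j\ne i}\frac{|G_{ij}|^2}{|G_{ii}|}\le\frac1y.$$
The function $g_\ell(\cdot,\mathrm iy)$ is continuous, so $K^{-1}\sum_jS(u,u_j)g_\ell(u_j,\mathrm iy)$ converges uniformly in $u$ to the integral in (M2).

Set $\delta_n=\max_i\mathbb E|G_{ii}-g_\ell(u_i,\mathrm iy)|$. Subtracting the equations for $G_{ii}$ and $g_\ell$, and using $|G_{ii}|,|g_\ell|\le1/y$, we find
$$\delta_n\le y^{-2}\big(|W_\ell|\max S+o(1)\big)\,\delta_n+o(1).$$
Hence $\delta_n\to0$ for all sufficiently large $y$. By Vitali's theorem, for every interval $J\subseteq W_\ell$ and every $z$ with $\Im z>0$,
$$\frac1K\sum_{u_i\in J}\big[(\mathbf M^\ell-z)^{-1}\big]_{ii}\to\int_Jg_\ell(u,z)\,du. \tag{S14}$$

Taking $J=W_\ell$ shows that the eigenvalue counting measure of $\mathbf M^\ell$, divided by $K$, converges weakly to the symmetric measure $\mu_\ell$. Equations (S2), (S10) and (S12) now give, for every $s>0$,
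$$K^{-1}\mathcal N_\pm(\mathbf A/t,s)\to\begin{cases}\frac12T(s),&K=\sqrt n,\\[2pt] \frac12Ds^{-2\beta},&K\gg\sqrt n.\end{cases} \tag{S15}$$
In the first case $t=n^{1/4}$. With $b=1$ this is Eq. (3), which completes the proof of Theorem 2. ∎

## Proofs of Theorems 3 and 5

Suppose that $\max(b,\ln n\ln\ln n)\ll k\ll\min(n/b,N)$. The limits in Eqs. (S6) and (S15) are continuous and strictly decreasing, so they can be inverted. We take $K=k$ in the first and third cases below, and $K=\sqrt n$ in the second:
$$|\lambda_k^{(b)}|\sim\begin{cases}\sqrt{2\tau n/k},&k/\sqrt n\to0,\\ n^{1/4}\Lambda(\kappa),&k/\sqrt n\to\kappa\in(0,\infty),\\ (DN/k)^{1/(2\beta)},&k/\sqrt n\to\infty.\end{cases} \tag{S16}$$
Since $1/(2\beta)=1/\alpha-1/2$, the case $b=1$ proves Eq. (5).

To join the three cases, take any sequence $\kappa_j\to0$. By the second case with $b=1$, we can choose $n_j\to\infty$ so fast that, with $k_j=\lceil\kappa_j\sqrt{n_j}\rceil$, we have both $k_j\ge n_j^{1/4}$ and $|\lambda_{k_j}|\sim n_j^{1/4}\Lambda(\kappa_j)$. The first case applies to the same sequence. For $\kappa_j\to\infty$ we argue likewise with the third case, choosing $n_j$ so that also $k_j\le n_j^{1/(2-\alpha)}/j$. Comparing the expressions gives
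$$\Lambda(\kappa)\sim\sqrt{2\tau/\kappa}\quad(\kappa\to0),\qquad\Lambda(\kappa)\sim(D/\kappa)^{1/(2\beta)}\quad(\kappa\to\infty).$$
Each line of Eq. (S16) therefore states that $|\lambda_k^{(b)}|\sim n^{1/4}\Lambda(k/\sqrt n)$. Every subsequence has a further subsequence falling into one of the three cases, so this holds for every admissible $k$. It proves Eq. (4). Since the right-hand side does not depend on $b$, it also proves the first case of Theorem 5.

For the rank, take $b=1$ and $K=N$, so that $\theta=1/N$. The estimate (S13) does not require $K\ll N$. Deleting the nodes with $u_i<1$ costs expected rank at most $CN$. By Eq. (S13) with $a=a'=1$, the remaining matrix has at most $CN$ non-zero entries in expectation. Thus $\mathbb E\operatorname{rank}\mathbf A\le CN$, which completes Theorem 3.

In the second case of Theorem 5, if $k>n/b$ the numerator is zero, while $\lambda_k\ne0$ with probability tending to one. It remains to treat $k\ll b$ with $k\le m$. Then $k^2\ll bm=n$, so the denominator is asymptotic to $\sqrt{2\tau n/k}$. For the aggregated graph, (M1) gives $\|\mathbf H\|=O_{\mathbb P}(\sqrt m+\sqrt{\ln n})$, and $m\ll n/k$. Lemma 2 with $d=\lceil\ln\ln n\rceil$ yields, with probability tending to one,
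$$|\lambda_k^{(b)}|\le\|\mathbf H\|+1+\frac{\|\mathbf E\|_F}{\sqrt{k-\operatorname{rank}\mathbf R}}=o_{\mathbb P}\big(\sqrt{n/k}\big).\qquad∎$$

## Eigenvectors

We prove Theorem 4. Take $b=1$ and $K=k$, with $u_i$, $t$ and $\mathbf M^\ell$ as in Eq. (S14). Let $\mathbf 1_J$ be the projection onto the nodes with $u_i\in J$, whose number is $n_J=O_{\mathbb P}(K)$. Write $\mathbf A/t-\mathbf M^\ell=\mathbf R+\mathbf E+\mathbf Q$ as in the truncation step. The resolvent identity gives
$$\Big|\operatorname{Tr}\mathbf 1_J\big[(\mathbf A/t-\mathrm iy)^{-1}-(\mathbf M^\ell-\mathrm iy)^{-1}\big]\Big|\le\frac{2\operatorname{rank}\mathbf R}{y}+\frac{\sqrt{n_J}\,\|\mathbf E\|_F+n_J\|\mathbf Q\|}{y^2}.$$
After division by $K$, the right-hand side vanishes as $n\to\infty$ and then $\ell\to\infty$.

The function $g_*(u,\cdot)$ of Eq. (S11) is a limit of Stieltjes transforms of symmetric probability measures, and $-\mathrm iy\,g_*(u,\mathrm iy)\to1$ as $y\to\infty$. It is therefore the transform of a symmetric probability measure $\nu_u^*$. Equations (S11) and (S14) give the weak convergence
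$$\frac1K\sum_l\|\mathbf 1_Jv_l\|^2\,\delta_{\lambda_l/t}\to\int_J\nu_u^*\,du. \tag{S17}$$

Continuing Eq. (S11) analytically to $z=\lambda>0$, we find
$$g_*(u,\lambda)=-\frac1{\lambda(1+\xi e^{\mathrm i\vartheta})},\qquad\vartheta=\frac{\pi(1+\beta)}2,\qquad\xi=c_\alpha^{(1+\beta)/2}u^{-1/\alpha}\lambda^{-1-\beta}.$$
Away from zero, $\nu_u^*$ thus has density $\pi^{-1}\Im g_*(u,|\lambda|)$. Set $\kappa=D|\lambda|^{-2\beta}$. Since $\alpha(1+\beta)=2\beta$, we have $\xi^\alpha=c_\beta\kappa/(c_\alpha u)$. Counting both signs of $\lambda$, the density in the variable $\kappa$ is
$$\frac2\pi\,\Im g_*(u,\lambda)\,\frac{\lambda}{2\beta\kappa}=\frac1{\pi\beta\kappa}\,\frac{\xi\sin\vartheta}{1+2\xi\cos\vartheta+\xi^2}=\frac1\kappa\,\Phi\Big(\frac u\kappa\Big).$$

By Eq. (S15), the conditions $l/k\in I$ and $D|\lambda_l/t|^{-2\beta}\in I$ differ for $o_{\mathbb P}(k)$ indices $l$. By Lemma 1(b), the conditions $j/k\in J$ and $u_j\in J$ differ for $o_{\mathbb P}(k)$ nodes $j$. Every row and column of the array $(v_l^{(j)})^2$ sums to one, so these discrepancies change the double sum by $o_{\mathbb P}(k)$. Equation (S17) now gives the limit in Theorem 4.

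Finally, we use the classical integral
$$\int_0^\infty\frac{\xi^{-\alpha}\sin\vartheta}{1+2\xi\cos\vartheta+\xi^2}\,d\xi=\frac{\pi\sin\alpha\vartheta}{\sin\pi\alpha}.$$
Since $\alpha\vartheta=\pi\beta$, the substitution $u=(c_\beta/c_\alpha)\xi^{-\alpha}$ gives
$$\int_0^\infty\Phi(u)\,du=\frac{c_\beta}{c_\alpha}\cdot\frac{\alpha}{\pi\beta}\cdot\frac{\pi\sin\pi\beta}{\sin\pi\alpha}=1.\qquad∎$$
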